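\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}

\title{Near-optimal coherence for arbitrary readout budgets\\ in two-dimensional Fourier compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fourier compressed sensing hardware can often read only $K$ entries from each row of a $P\times Q$ array. Myers recently gave a lower bound on the resulting mutual coherence and attained it when $P=Q$ is prime and a cyclic difference set of size $K$ exists. We determine the optimal coherence up to a factor $O((\log\log Q)^2)$ for every budget $K$ and all dimensions with $Q$ at most a fixed power of $P$. For each fixed $K$ and almost all square arrays, the factor is an absolute constant. We also raise the lower bound, attain the new bound for an infinite family of dimensions, and give asymptotically optimal patterns for budgets that admit no difference set.
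\end{abstract}

\section{Introduction}
Compressed sensing (CS) reconstructs a sparse signal from a small part of its spectrum \cite{donoho}. In multichannel radars and imagers, this part cannot be chosen freely, because each channel has its own limited readout circuitry. A model for this restriction is a $P\times Q$ Fourier array in which every row supplies exactly $K$ samples \cite{myers}. Recovery guarantees improve as the mutual coherence decreases \cite{benhaim}, so one wants to know the smallest coherence available for a given $(P,Q,K)$.

Without a row constraint, the Welch bound \cite{welch} is attained by difference sets \cite{xia}. For special sizes, it is approached by Jacobi-sum constructions \cite{heng} and met up to a constant by Katz's sums \cite{katz,xu} and by curves in Jacobians \cite{forey}. The closest work is that of Myers \cite{myers}, whose main theorem states that the row constraint forces the coherence to be at least
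\begin{equation}\label{eq:myers}
\mu_0=\sqrt{\frac{Q-K}{PK(Q-1)}}.
\end{equation}
The matching construction in \cite{myers} needs a prime $P=Q$ and a cyclic $(Q,K,\lambda)$ difference set. This excludes most budgets, including every $2\le K<\sqrt Q$. For arbitrary parameters, the best upper estimates we know of exceed \eqref{eq:myers} by a factor $O(\sqrt{\log PQ})$ with random sampling, or $O(\sqrt{\log (Q/K)})$ for $K\le Q/2$ with Spencer's discrepancy theorem \cite{spencer}.

This paper narrows the gap from both sides, as follows.
\begin{itemize}
\item We sharpen \eqref{eq:myers}. The new bound is strictly larger unless $Q\mid PK^2$ and $(Q-1)\mid PK(K-1)$, and it is exact for an infinite family. For odd prime $P=Q$, we decide exactly when \eqref{eq:myers} is attained.
\item Our main result, Theorem~\ref{thm:main}, gives patterns within a factor $O((\log\log Q)^2)$ of \eqref{eq:myers} for every $K$ whenever $Q\le P^{O(1)}$. No primality or divisibility is assumed. For each fixed $K$, the factor is an absolute constant for almost all square arrays.
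\item We give two algebraic families with small budgets for which the factor tends to one.
\end{itemize}

\section{Coherence of row-constrained 2D-Fourier CS}
Let $P\ge2$, $1\le K<Q$, $M=PK$, and $N=PQ$. A \emph{feasible pattern} is a binary matrix $\bB$, indexed by $\Z_P\times\Z_Q$, with $K$ ones in each row. Its ones select $M$ entries of the 2D discrete Fourier transform of the signal. Write $e(x)=\exp(2\pi\mathrm{i}x)$. For any real $P\times Q$ matrix $\bW$, define
\begin{align}
\widehat W(a,b)&=\sum_{x,y}W(x,y)\,e\Big(\frac{ax}{P}+\frac{by}{Q}\Big),\\
\sigma(\bW)&=\max_{a\in\Z_P,\ b\in\Z_Q\setminus\{0\}}|\widehat W(a,b)|.
\end{align}
The peak sidelobe $\sigma$ is a seminorm. It is unchanged when a constant is added to a row.

The inner products of the normalized columns of the CS matrix are the numbers $\widehat B(a,b)/M$. Equal row sums give $\widehat B(a,0)=0$ for $a\ne0$, so the coherence is $\sigma(\bB)/M$. Let $\mu_\star$ be its minimum over feasible patterns, and put
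\begin{equation}
\Lambda_0=M^2\mu_0^2=\frac{M(Q-K)}{Q-1},\qquad
\rho=\frac{\mu_\star}{\mu_0}=\min_{\bB}\frac{\sigma(\bB)}{\sqrt{\Lambda_0}}.
\end{equation}
In this notation, \eqref{eq:myers} reads $\rho\ge1$. Complementing $\bB$ preserves $\sigma$ and $\Lambda_0$, so the budgets $K$ and $Q-K$ have the same $\rho$. For $K\le Q/2$ we have $M/2\le\Lambda_0\le M$.

\section{A sharper coherence lower bound}
Bound \eqref{eq:myers} uses only the total sidelobe energy. The autocorrelation of a pattern is also integer valued, and this can prevent the energy from spreading evenly.

\begin{theorem}[Refined coherence bound]\label{thm:lower}
Let $\kappa\in\{0,\dots,Q-1\}$ be the residue of $PK^2$ modulo $Q$. Put $\kappa^*=\max\{\kappa,Q-\kappa\}$ if $\kappa\neq0$, and $\kappa^*=0$ otherwise. Then
\begin{equation}\label{eq:lower}
\mu_\star\ge\frac1M\sqrt{\max\Big\{\lceil\Lambda_0\rceil,\ \Lambda_0+\frac{\kappa^*}{Q-1}\Big\}}.
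\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix a feasible $\bB$. Let $\Lambda=\sigma(\bB)^2$, $R(u,v)=\sum_{x,y}B(x,y)B(x+u,y+v)$, and
\[
\Delta(u,v)=\frac1P\sum_{a}\sum_{b\ne0}\big(\Lambda-|\widehat B(a,b)|^2\big)\,e\Big(-\frac{au}P-\frac{bv}Q\Big).
\]
The coefficients are nonnegative, so $|\Delta(u,v)|\le\Delta(0,0)$. Fourier inversion gives
\[
\Delta(u,v)=\Lambda\,1_{u=0}\,(Q\,1_{v=0}-1)+PK^2-QR(u,v).
\]
In particular, $\Delta(0,0)=(Q-1)(\Lambda-\Lambda_0)$.

For $v\neq0$ we get $0\le\Delta(0,0)-\Delta(0,v)=Q(\Lambda-M+R(0,v))$. These integers $R(0,v)$ have mean $M(K-1)/(Q-1)=M-\Lambda_0$. One of them is at most $\lfloor M-\Lambda_0\rfloor$, so $\Lambda\ge\lceil\Lambda_0\rceil$.

The integers $\Delta(1,v)$, $v\in\Z_Q$, are congruent to $\kappa$ modulo $Q$. They sum to zero because $\sum_vR(1,v)=PK^2$. If $\kappa\ne0$, one is at least $\kappa$ and another is at most $\kappa-Q$. Hence $\Delta(0,0)\ge\kappa^*$.
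\end{IEEEproof}

\begin{corollary}\label{cor:exact}
If $Q$ is prime, $P=Q^n-1$, and $K=1$, then $\mu_\star=\sqrt{P+1}/P>\mu_0$, with equality in \eqref{eq:lower}.
\end{corollary}
\begin{IEEEproof}
Here $\Lambda_0=P$ and $\kappa^*=Q-1$, which gives the lower bound. For the converse, use the classical m-sequence: row $x$ samples column $\mathrm{Tr}(\xi^x)$, where $\xi$ generates $\F_{Q^n}^*$. Every sidelobe is a Gauss sum, of modulus $1$ or $\sqrt{P+1}$.
\end{IEEEproof}

Patterns attaining \eqref{eq:myers} are known in design theory as semi-regular divisible difference sets. Turyn's method \cite{turyn}, which was applied to divisible difference sets in \cite{arasu}, shows that the construction in \cite{myers} misses no equality case among prime square arrays.

\begin{corollary}\label{cor:equality}
Let $P=Q=p$ be an odd prime. Then $\rho=1$ if and only if $\Z_p$ contains a difference set of size $K$.
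\end{corollary}
\begin{IEEEproof}
Sufficiency is \cite[Sec.~IV]{myers}. If $\rho=1$, an optimal pattern has $\Delta(0,0)=0$. Thus $|\widehat B(0,1)|^2=\Lambda_0=pn$, where $n=K(p-K)/(p-1)$. By Theorem~\ref{thm:lower}, $pn$ is an integer, and hence so is $n$.

Let $\zeta=e(1/p)$. The only prime of $\Z[\zeta]$ above $p$ is $(1-\zeta)$, and it is fixed by conjugation. So $\widehat B(0,1)$ is divisible by $(1-\zeta)^{(p-1)/2}$, and therefore by the quadratic Gauss sum. The quotient $z=\sum_{i=0}^{p-1}z_i\zeta^i$, with $z_i\in\Z$, satisfies $z\bar z=n$, as do its Galois conjugates.

Reduction modulo $1-\zeta$ gives $(\sum z_i)^2\equiv n\equiv K^2\pmod p$. By changing the sign of $z$ if needed and adding a common integer to all $z_i$, we arrange that $\sum z_i=K$. Parseval's identity now yields $\sum z_i^2=(K^2+(p-1)n)/p=K$. Hence every $z_i$ is $0$ or $1$. A binary vector whose nontrivial Fourier coefficients have equal modulus is the indicator of a difference set.
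\end{IEEEproof}

The condition $(Q-1)\mid K(K-1)$ alone is therefore insufficient. For example, $\rho>1$ at $(43,43,7)$, since there is no projective plane of order six \cite{bruck}.

\section{Constructions approaching the smallest\\ coherence for arbitrary readout budgets}
We now show that \eqref{eq:myers} can be nearly attained without difference sets. Let $d=Q/K$ be the subsampling ratio, which need not be an integer. By complementation, we may assume $d\ge2$.

Call an integer $m$ \emph{admissible} if $[m,m+\sqrt m]$ contains a prime congruent to $2$ modulo $3$. For every $A>0$, all but $O_A(X/\log^AX)$ integers up to $X$ are admissible \cite[Thm.~1.1, with $c=12/5+\epsilon$]{kouk}.

\begin{theorem}[Near-attainability]\label{thm:main}
For each integer $h\ge1$ there is a constant $C_h$ with the following property. If $2\le d\le M^h$ and $L=\log\log(8d)$, then
\begin{enumerate}
\item[(i)] $\rho\le C_hL^2$;
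\item[(ii)] $\rho\le C_hL$, provided that $K=1$ or $d\ge M^{1/h}$;
\item[(iii)] $\rho\le C_h$, provided that the condition in (ii) holds and $M$ is admissible.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:square}
There is an absolute constant $C$ such that $\rho\le C(\log\log 8Q)^2$ for all $P\ge Q$ and all $1\le K<Q$. For each fixed $K$, we have $\rho\le C$ for a set of sizes $P=Q$ of density one. These claims follow from (i) with $h=1$ and from (iii) with $h=2$.
\end{corollary}

Some upper limit on $d$ is necessary. If $Q>6^M$, Dirichlet's approximation theorem gives a nonzero $b\in\Z_Q$ such that $by/Q$ is within $1/6$ of an integer for every sampled column $y$. Then $\rho\ge\sqrt M/2$.

The proof first builds a nearly binary matrix with small sidelobes, using two elliptic curves, and then rounds it. Implied constants below depend only on $h$ and on the parameter $k$ of Lemma~\ref{lem:seq}.

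\subsection{Rounding under an exact row budget}
Spencer's theorem \cite{spencer} states that for $n'\ge n$ linear forms in $n$ variables, with coefficients in $[-1,1]$, some choice of signs makes every form $O(\sqrt{n\log(2n'/n)})$. It was used to build flat polynomials in \cite{balister}. We combine it with the dyadic rounding of \cite{lsv}, pairing entries so that row sums are preserved.

\begin{lemma}\label{lem:round}
Let $d\geq 2$ and $0\le\eta\le1$. Suppose $\bT$ has entries in $[0,1+\eta]$ and row sums at most $(1+\eta)K$. Suppose also that its entries on some set $\mathcal S$ of at most $M$ positions sum to at least $(1-\eta)M$. Then there is a feasible $\bB$ with
\[
\sigma(\bB)\le\sigma(\bT)+O\big(\sqrt{M(1+\eta\log d)}\big).
\]
\end{lemma}
\begin{IEEEproof}
Multiply $\bT$ by $(1-1/d)/(1+\eta)$. Add to each row the constant in $[0,1/d]$ that brings its sum to $K$. The result $\bW$ has entries in $[0,1]$, satisfies $\sigma(\bW)\le\sigma(\bT)$, and has sum at least $(1-2\eta-1/d)M$ on $\mathcal S$. In the entrywise $\ell_1$ norm,
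\[
\|\bW-1_{\mathcal S}\|_1=|\mathcal S|+M-2\sum_{\mathcal S}W<V:=4M\Big(\eta+\frac1d\Big).
\]
Since $\bW$ is a convex combination of feasible patterns, an arbitrarily small change of the weights makes its entries dyadic rationals. Put $\Phi(v)=\sqrt{v(1+\log(N/v))}$ for $0<v\le N$, and $\Phi(v)=\sqrt N$ for $v>N$. Then $\Phi$ is nondecreasing and $\Phi(2^jV)\le2^{j/2}\Phi(V)$.

Suppose all entries are multiples of $2^{-j}$, with $j\ge1$. Each row contains an even number of odd multiples. There are at most $\min\{N,2^jV\}$ of them in total, as each is at distance at least $2^{-j}$ from $\{0,1\}$. Pair them within rows, and change each pair by $\pm(2^{-j},-2^{-j})$. Apply Spencer's theorem to the real and imaginary parts of the $N$ Fourier coefficients. It gives signs for which the change has seminorm $O(2^{-j}\Phi(2^jV))=O(2^{-j/2}\Phi(V))$.

The distance to $1_{\mathcal S}$ is an affine function on $[0,1]^N$. By reversing all signs if necessary, we ensure that it does not increase. The new entries are multiples of $2^{-j+1}$ in $[0,1]$, and the row sums are still $K$. Repeating down to $j=1$ gives a feasible pattern at total cost $O(\Phi(V))$. Finally, $V\ge N/d^2$ implies $\Phi(V)^2=O(V\log d)=O(M(1+\eta\log d))$.
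\end{IEEEproof}

\subsection{Column sequences from elliptic curves}
We need a sequence over an arbitrary alphabet $\Z_D$ with square-root cancellation at all frequencies. We use three known results.

\emph{(F1) Prescribed orders \cite{waterhouse,ruck}.} Let $r$ be a prime power and $z$ an integer with $|z|\le2\sqrt r$ and $\gcd(z,r)=1$. Some ordinary elliptic curve over $\F_r$ has a cyclic group of points of order $r+1-z$.

\emph{(F2) Icart's map \cite{icart,ffstv}.} Let $r\equiv2\pmod3$ be odd, so that cubing permutes $\F_r$. Let $E':y^2=x^3+\alpha_1x+\alpha_0$ be an ordinary elliptic curve over $\F_r$. For $u\ne0$, put $v=(3\alpha_1-u^4)/(6u)$ and $F(u)=v^2-\alpha_0-u^6/27$, and define
\begin{equation}\label{eq:icart}
\iota(u)=(x,ux+v),\quad x=z+u^2/3,\quad z^3=F(u).
\end{equation}
Let $\iota(0)$ be the identity. Then $\iota$ maps $\F_r$ to $E'(\F_r)$, and $\sum_u\chi(\iota(u))=O(\sqrt r)$ for every nontrivial character $\chi$ of $E'(\F_r)$, with an absolute constant.

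\emph{(F3) Weil's bounds \cite[Chs.~5 and 9]{rosen}.} A smooth, projective, geometrically irreducible curve $Y/\F_q$ of genus $\gamma$ satisfies $\big||Y(\F_q)|-q-1\big|\le2\gamma\sqrt q$. Let $\omega$ be a finite-order character of its divisor class group that is nontrivial on classes of degree zero. Then $|\sum_{y\in Y(\F_q)}\omega(y)|\le(2\gamma-2)\sqrt q$.

Several ideas in the next proof have precedents. Elliptic curves supply missing group orders in \cite{ecfft}, and (F3) controls Fourier coefficients in \cite{forey}. Restricting a parameter to a subfield appears in \cite{katz,gaudry}. Combining a random polynomial with an algebraic dichotomy follows Bukh \cite{bukh}. Here, Icart's map assigns exactly one column to each index, which is what lets us meet budgets as small as $K=1$.

\begin{lemma}\label{lem:seq}
Fix integers $h\ge1$ and $k\ge2h+4$. For every sufficiently large admissible $m$ and every integer $2\le D\le m^h$, there is a random function $f:\Z_m\to\Z_D$ such that:
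\begin{enumerate}
\item[(a)] its values at any $k$ distinct points are within total variation distance $O(m^{-k})$ of independent uniform variables;
\item[(b)] with probability $1-O(1/m)$, for all $a\in\Z_m$ and all nonzero $b\in\Z_D$,
\begin{equation}\label{eq:flat}
S(a,b):=\sum_{t\in\Z_m}e\Big(\frac{at}m+\frac{bf(t)}D\Big)=O(\sqrt m).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: definition of $f$.} Take a prime $q\equiv2\pmod 3$ in $[m,m+\sqrt m]$. Since $1\le q+1-m\le\sqrt q+1$, (F1) gives an elliptic curve $E/\F_q$ with $E(\F_q)\cong\Z_m$. We identify these groups and denote the origin by $o$.

Put $n=2(h+k)+1$ and $r=q^n$. Then $r\equiv2\pmod3$ and $\sqrt r\ge Dm^k$. Two integers in $[1,2D]$ are congruent to $r+1$ modulo $D$. They are not both multiples of $q$, since $q$ would then divide both $D$ and $r+1$. So (F1) gives an ordinary curve $E'/\F_r$ with a surjective homomorphism $\pi:E'(\F_r)\to\Z_D$.

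Choose $g$ uniformly from the space of functions in $\F_r(E)$ that are regular away from $o$ and have pole order at most $k+1$ there. Set
\[
f(t)=\pi(\iota(g(t))),\qquad t\in E(\F_q)\setminus\{o\},
\]
and choose $f(o)$ uniformly and independently.

By Riemann--Roch, this space has dimension $k+1$, and the functions vanishing at $k$ distinct points other than $o$ form a line. The values of $g$ at such points are therefore independent and uniform. By (F2) and Fourier inversion, $f(t)$ takes each value with probability $1/D+O(r^{-1/2})$. This proves (a).

\emph{Step 2: no sum is very large.} For independent uniform values and $b\ne0$, the terms of $S(a,b)$ have mean zero. Hence $\mathbb E|S(a,b)|^{2h+4}=O(m^{h+2})$. The expansion of this moment has at most $m^k$ terms, so passing to the true law changes it by $O(1)$. Markov's inequality and a union bound over at most $m^{h+1}$ pairs show that, with probability $1-O(1/m)$,
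\begin{equation}\label{eq:crude}
|S(a,b)|<m/2\quad\text{for all $a$ and all $b\ne0$}.
\end{equation}
Also, $g$ is constant only with probability $r^{-k}$. Fix an outcome with $g$ nonconstant for which \eqref{eq:crude} holds. We show that it satisfies \eqref{eq:flat}.

\emph{Step 3: a curve over $\F_q$.} The function $w=F(g)$ is nonzero and has degree at most $8(k+1)$. Remove from $E$ the point $o$, the zeros of $g$ and $w$, and their conjugates over $\F_q$. This deletes $O(1)$ points and leaves an open curve $U$ over $\F_q$.

Take a basis $\xi_1,\dots,\xi_n$ of $\F_r/\F_q$ and write $z=\sum_i z_i\xi_i$. The $n$ coordinates of the equation $z^3=w(t)$ define a variety $X\subset U\times\mathbb A^n$ over $\F_q$. Cube roots in $\F_r$ exist and are unique, so $X(\F_q)\to U(\F_q)$ is a bijection.

Over $\overline{\F}_q$, the invertible substitution $z^{(j)}=\sum_iz_i\xi_i^{q^j}$ turns the equations into
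\[
(z^{(j)})^3=w^{(j)}(t),\qquad 0\le j<n,
\]
where the $w^{(j)}$ are the conjugates of $w$. These functions have no zeros or poles on $U$. Thus $X\to U$ is finite \'etale of degree $3^n$, and the geometric components of $X$ are smooth and disjoint. Their smooth completions are tame covers of $E$, of bounded degree, branched over $O(1)$ points. They have $O(1)$ added points and, by Riemann--Hurwitz, genus $O(1)$.

A component containing a rational point is fixed by Frobenius, so it has $q+O(\sqrt q)$ rational points by (F3). As $|X(\F_q)|=m-O(1)=q+O(\sqrt q)$, there is exactly one such component. Let $Y/\F_q$ be its smooth completion.

\emph{Step 4: the dichotomy.} Projection gives a morphism $Y\to E$ over $\F_q$. Formula \eqref{eq:icart}, with $u=g(t)$, gives a morphism $Y\to E'$ over $\F_r$. Push an $\F_q$-rational divisor forward by either map and add its points in the group law. Principal divisors sum to zero, so we obtain homomorphisms from the divisor class group of $Y$ to $E(\F_q)$ and to $E'(\F_r)$. Composing them with the characters $e(a\,\cdot/m)$ and $e(b\pi(\cdot)/D)$, and multiplying, gives a finite-order character $\omega$ with
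\[
S(a,b)=\sum_{y\in Y(\F_q)}\omega(y)+O(1).
\]
If $\omega$ were trivial in degree zero, it would be constant on $Y(\F_q)$. Then $|S(a,b)|=m-O(1)$, contrary to \eqref{eq:crude}. Hence (F3) applies and gives \eqref{eq:flat}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
If $d$ is bounded in terms of $h$, apply Lemma~\ref{lem:round} with $\bT=0$ and $\eta=1$. We may thus assume that $d$, and hence $M\ge d^{1/h}$, is large. Set $\eta=1/\log d$. It suffices to find a matrix $\bT$ that meets the hypotheses of Lemma~\ref{lem:round} with $5\eta$ in place of $\eta$, and for which $\sigma(\bT)/\sqrt M$ is $O(L^2)$, $O(L)$, or $O(1)$ in the three cases. Samples are indexed by $0\le t<M$, and sample $t$ goes in row $t\bmod P$.

\emph{Tapering.} Let $\tau(u)=\min\{1,u/\eta,(1-u)/\eta\}$ on $[0,1]$, and $\tau=0$ elsewhere. Since $\tau=\eta^{-1}1_{[0,\eta]}*1_{[0,1-\eta]}$, its Fourier transform at $\theta$ has modulus at most $\min\{1,|\theta|^{-1},\eta^{-1}\theta^{-2}\}$. Uniformly in $\beta\in\mathbb R$ and $1/2\le\lambda\le1$, we therefore have on $[0,1]$
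\begin{equation}\label{eq:taper}
\tau(u/\lambda)e(\beta u)=\sum_{\ell\in\Z}c_\ell\, e(\ell u),\qquad\sum_\ell|c_\ell|=O(L).
\end{equation}
In case (iii), take $m=M$. Otherwise, let $m$ be a prime congruent to $2$ modulo $3$ in $[M,2M]$; such a prime exists and is admissible. If $f$ satisfies \eqref{eq:flat}, then \eqref{eq:taper} with $u=t/m$ and $\lambda=M/m$ gives
\begin{equation}\label{eq:window}
\sum_{t=0}^{M-1}\tau(t/M)\,e\Big(\theta t+\frac{bf(t)}D\Big)=O(L\sqrt M)
\end{equation}
for all real $\theta$ and all integers $b$ not divisible by $D$.

\emph{Case (i).} We keep the samples distinct by giving each its own cell. Take $D=\lfloor d\rfloor$ and fix an $f$ satisfying \eqref{eq:flat}. Put $s_t=tQ/M$. Cell $t$ consists of the positions $(t\bmod P,\,y\bmod Q)$ for the $D$ integers $y\in[s_t,s_t+D)$. The $K$ cells in a row start $d$ apart, so they are disjoint.

Give position $y$ of cell $t$ the weight $\tau(t/M)\tau((y-s_t)/D)$. For $c\in\Z_D$, let $\bW_{t,c}$ be the matrix that has this weight at the position with $y\equiv c\pmod D$ and is zero elsewhere. Define
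\[
\bT_1=\sum_t\bW_{t,f(t)},\qquad \bT_0=\frac1D\sum_{t,c}\bW_{t,c},
\]
and let $\bT$ be $\bT_1-\bT_0$ with $1/D$ added to every entry.

The position in $\bW_{t,c}$ is $y=s_t+Du$, where $u$ is the fractional part of $(c-s_t)/D$. Fix integers $a,b$ and apply \eqref{eq:taper} with $\lambda=1$ and $\beta=bD/Q$. This gives
\[
\widehat W_{t,c}(a,b)=\tau(t/M)\sum_\ell c_\ell\, e\Big(\theta_\ell t+\frac{\ell c}D\Big),
\]
where $\theta_\ell=a/P+b/M-\ell Q/(MD)$. Averaging over $c$ keeps exactly the terms with $D\mid\ell$, so these terms cancel in $\bT_1-\bT_0$. Applying \eqref{eq:window} to the other terms yields
\begin{equation}\label{eq:cells}
|\widehat T_1(a,b)-\widehat T_0(a,b)|=O(L^2\sqrt M)
\end{equation}
for all $(a,b)$, including $(0,0)$. Hence $\sigma(\bT)=O(L^2\sqrt M)$.

It remains to check the hypotheses of Lemma~\ref{lem:round}. The entries of $\bT_0$ lie in $[0,1/D]$, so $\bT_1\le\bT\le1+1/D$ entrywise. The mean of $\tau$ over $D$ equally spaced points modulo one is at least $1-2\eta-1/D$. Each row sum of $\bT$ is thus at most
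\[
K(2\eta+1/D)+Q/D\le(1+2\eta+2/D)K\le(1+5\eta)K.
\]
The support of $\bT_1$ has at most $M$ positions. By \eqref{eq:cells} at $(0,0)$, the sum of $\bT$ on it is at least
\[
M(1-2\eta-1/M)(1-2\eta-1/D)-O(L^2\sqrt M),
\]
which exceeds $(1-5\eta)M$ for large $d$. This proves (i).

\emph{Cases (ii) and (iii).} We now use $f(t)$ itself as the column and discard collisions. Put $J=2h$, $s=h(h+2)$, and $k=2sJ$. Apply Lemma~\ref{lem:seq} with $D=Q\le M^{h+1}$ and with $h+1$ in place of $h$. Let $w_t=\tau(t/M)$ in case (ii), and $w_t=1$ in case (iii).

Let $\nu_t$ count the other indices in the row of $t$ at which $f$ equals $f(t)$. For each $t$ with $\nu_t=0$, give $\bT$ the entry $w_t$ at $(t\bmod P,f(t))$. All other entries are zero. The entries of $\bT$ lie in $[0,1]$, and its row sums are at most $K$.

By Lemma~\ref{lem:seq}(a), the expected number of indices with $\nu_t>0$ is at most $M/d+O(1)$. With probability $1-o(1)$ as $d\to\infty$, there are at most $\eta M$ of them. The total weight of $\bT$ is then at least $(1-5\eta)M$. If $K=1$, there are no collisions, and \eqref{eq:window} or \eqref{eq:flat} finishes the proof. So assume $d\ge M^{1/h}$.

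The probability that some $\nu_t\ge J$ is at most $MK^J(Q^{-J}+O(m^{-k}))=O(1/M)$. Outside this event, $1_{\nu_t=0}=\sum_{j=1}^J(-1)^{j-1}\binom{\nu_t}{j-1}$ for every $t$. Consequently $\widehat T(a,b)=\sum_{j=1}^J(-1)^{j-1}Z_j$, where
\[
Z_j=\sum_{I}1_{\{f\text{ is constant on }I\}}\sum_{t\in I}w_t\,e\Big(\frac{at}P+\frac{bf(t)}Q\Big)
\]
and $I$ ranges over the $j$-element sets of indices lying in a single row. Let $b\ne0$. In case (ii), $Z_1=O(L\sqrt M)$ by \eqref{eq:window}. In case (iii), $Z_1=S(aK,b)=O(\sqrt M)$.

For $j\ge2$, expand $\mathbb E|Z_j|^{2s}$ over tuples $(I_1,\dots,I_{2s})$, first for independent uniform values of $f$. A tuple contributes zero if one of its sets is disjoint from all the others, because $b\ne0$. In every other tuple, the intersection graph has at most $s$ components. The union of a component is a set of $v$ indices in one row, with $2\le v\le k$, on which $f$ must be constant. The number of such sets times the probability of constancy is at most
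\[
PK^vQ^{1-v}=Md^{1-v}\le M/d.
\]
Different components are independent, and each family of unions arises from $O(1)$ tuples. The moment is therefore $O(1+(M/d)^s)$. There are at most $M^k$ tuples, each involving at most $k$ indices, so the true law of $f$ changes the moment by $O(1)$. Markov's inequality gives
\[
\Pr\big(|Z_j|>\sqrt M\big)=O(M^{-s}+d^{-s})=O(M^{-h-2}).
\]
There are $N=Md\le M^{h+1}$ frequencies. So, with probability $1-O(1/M)$, we have $|Z_j|\le\sqrt M$ for all $2\le j\le J$, all $a$, and all $b\ne0$. All the required events hold together with positive probability, which proves (ii) and (iii).\hfill$\blacksquare$

\subsection{Small budgets with asymptotically no loss}
For two families of square arrays, the constant can be reduced to $1+o(1)$. The first folds Golomb's Costas array \cite{golomb} onto a smaller grid and, like \cite{heng}, relies on Jacobi sums. The second replaces the translated parabolas of \cite{myers} by parabolas of different curvatures, whose Gauss sums carry prescribed signs. Let
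\[
\beta_K=\min_{\epsilon_j\in\{\pm1\}}\ \max_{|z|=1}\Big|\sum_{j=1}^K\epsilon_jz^j\Big|.
\]

\begin{theorem}[Algebraic patterns]\label{thm:explicit}
Let $P=Q$.
\begin{enumerate}
\item[(a)] If $PK+1$ is a prime power, some feasible $\bB$ has $\sigma(\bB)\le\sqrt{M+1}+(K-1)(K-2)+1$.
\item[(b)] If $P$ is a prime with $P\ge K^24^K$, some feasible $\bB$ has $\sigma(\bB)\le\beta_K\sqrt P+2K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Let $q=PK+1$, and let $\mathrm{ind}$ be a discrete logarithm on $\F_q^*$, reduced modulo $P$. Consider the multiset of positions $(\mathrm{ind}\,z,\mathrm{ind}(1-z))$ for $z\ne0,1$. Row zero receives $K-1$ samples, and every other row receives $K$. Each sidelobe is a Jacobi sum, of modulus at most $\sqrt q$.

Let $H$ be the subgroup of $\F_q^*$ of order $K$. If distinct $z,z'$ give the same position, then $z'=uz$ and $1-z'=v(1-z)$ for distinct $u,v\in H\setminus\{1\}$. This determines $z=(v-1)/(v-u)$. Hence at most $(K-1)(K-2)/2$ samples are repeats. Move each repeat to a free position in its row, which changes any Fourier coefficient by at most two. Then add one sample to row zero.

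(b) Let the signs $\epsilon_j$ attain $\beta_K$, and let $\chi$ be the Legendre symbol modulo $P$. By Weil's bound, the sum of $\chi$ over the values of a squarefree polynomial of degree $i\ge1$ has modulus at most $(i-1)\sqrt P$. Therefore
\[
\sum_{t\in\F_P}\prod_{j=1}^K\frac{1+\epsilon_j\chi(t+j)}2\ge\frac P{2^K}-(K-1)\sqrt P\ge\sqrt P.
\]
The terms in which some $t+j$ vanishes contribute at most $K/2$. So there is a $t$ with $\chi(t+j)=\epsilon_j$ for all $j$.

In row $x$, sample the columns $x^2(t+j)^{-1}$, $1\le j\le K$. They are distinct unless $x=0$. By completing the square, the sidelobe of this multiset at $(a,b)$ has modulus
\[
\sqrt P\,\Big|\sum_{j=1}^K\epsilon_j\,e\Big(-\frac{a^2(4b)^{-1}j}{P}\Big)\Big|\le\beta_K\sqrt P.
\]
Replacing row zero by any $K$ distinct samples costs at most $2K$.
\end{IEEEproof}

Part (a) gives $\rho\to1$ along its family whenever $K=o(P^{1/3})$. By Dirichlet's theorem on primes in progressions, this includes infinitely many sizes for every fixed $K$. A recent preprint proves that $\beta_K=(1+o(1))\sqrt K$ \cite{openai}. With that result, part (b) gives $\rho\to1$ as $K\to\infty$, uniformly over \emph{all} primes $P=Q\ge K^24^K$. No other statement in this paper depends on \cite{openai}.

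\section{Numerical Examples}
Table~\ref{tab:values} evaluates the closed-form bounds; it involves no simulation. In the first three rows, Corollary~\ref{cor:exact} identifies the optimum, which lies about $5$--$8\%$ above \eqref{eq:myers}. The last two rows use Theorem~\ref{thm:explicit}(a) with the primes $23$ and $2027$. The construction in \cite{myers} applies to none of these parameters. For the $1013\times1013$ array with two readouts per row, our pattern is within about $2.3\%$ of the lower bound.

\begin{table}[h]
\centering
\caption{Bounds on the optimal coherence $\mu_\star$.}
\label{tab:values}
\begin{tabular}{lcccc}
\hline
$(P,Q,K)$ & Welch & Bound \eqref{eq:myers} & Bound \eqref{eq:lower} & Upper bound\\
\hline
$(6,7,1)$ & 0.3825 & 0.4082 & 0.4410 & 0.4410\\
$(8,3,1)$ & 0.2949 & 0.3536 & 0.3750 & 0.3750\\
$(10,11,1)$ & 0.3029 & 0.3162 & 0.3317 & 0.3317\\
$(11,11,2)$ & 0.1936 & 0.2023 & 0.2033 & 0.2635\\
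$(1013,1013,2)$ & 0.02219 & 0.02221 & 0.02221 & 0.02272\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
We located the smallest coherence of row-constrained 2D-Fourier CS to within a squared doubly logarithmic factor, for every budget and all arrays with $Q\le P^{O(1)}$. For each fixed budget and almost all square arrays, we found its exact order. We also sharpened the known lower bound and gave families that are exactly or asymptotically optimal. The constants $C_h$ are large and have not been optimized, so Theorem~\ref{thm:main} is an asymptotic existence result. Whether a constant factor suffices throughout the range $2\le d\le M^h$ remains open.

\end{document}
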